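# THE EXACT WORST-CASE INNER TOLERANCE OF THE INNER/OUTER ITERATION FOR COMPUTING PAGERANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inner/outer iteration for PageRank with damping factors $0<\beta<\alpha<1$. The inner solver is arbitrary, provided that the 1-norm of its residual is at most $\eta$ times that of the preceding outer step. We find the exact worst-case convergence factor for every $\eta>0$, and the largest $\eta$ that guarantees convergence on all graphs. For fixed $\beta$ and $\alpha\to1$ this threshold has order $\sqrt{1-\alpha}$, whereas the known sufficient condition is $\eta<(1-\alpha)/2$. The threshold is largest at $\beta=\alpha/2$, where it equals $(1-\alpha+\sqrt{1-\alpha^2})/4$. We also find the exact threshold when the link matrix is replaced by an arbitrary nonexpansive map on a Banach space. Finally, for Richardson inner iterations with suitable fixed parameters and $\alpha$ sufficiently close to 1, we prove that the worst-case cost of reaching a given residual is below that of the power method.

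**Key words.** PageRank, inner/outer iterations, inexact solves, damping factor, worst-case analysis, nonexpansive maps

**AMS subject classifications.** 65F10, 65F15, 65C40, 47H09

## 1. Introduction.

PageRank [15] ranks the pages of a link graph by the stationary distribution of a random walk. The walk follows a link with probability $\alpha$, the *damping factor*, and restarts otherwise. The computation becomes harder as $\alpha$ approaches 1, and Gray, Greif and Lau [9] proposed to replace it by a sequence of problems with a smaller damping factor $\beta$. They showed that exact inner solves give the convergence factor $(\alpha-\beta)/(1-\beta)$. For inner residuals bounded in the 1-norm by $\eta$ times the preceding outer step, their analysis guarantees convergence when $\eta<(1-\alpha)/2$. This condition is severe for large $\alpha$, where the method is most useful, and it does not distinguish between values of $\beta$.

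In this paper, we replace it by a necessary and sufficient condition. For $0<\beta<\alpha<1$, the same stopping rule guarantees convergence for all graphs and all inner solvers if and only if $\eta\le\eta_*$, where

$$\frac1{\eta_*}=2\sum_{t=0}^\infty\ \max_{0\le j\le t}\binom tj(\alpha-\beta)^j\beta^{t-j}. \tag{1.1}$$

Replacing the maximum over $j$ by a sum would give back the value $(1-\alpha)/2$. We show that $\eta_*\sim\sqrt{\beta(1-\beta)(1-\alpha)/2}$ for fixed $\beta$ and $\alpha\to1$, so the improvement is by an unbounded factor. We also determine the worst-case convergence factor, the value of $\beta$ that maximizes $\eta_*$, and the threshold for nonlinear nonexpansive maps. A separate result concerns the implementation in [9], which uses Richardson inner steps and an absolute tolerance. For fixed parameters in a stated range, we find its worst-case cost to leading order as $\alpha\to1$.

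Section 2 sets up the iteration and reviews earlier work. Section 3 contains the convergence analysis and the cost estimates. In Section 4 we evaluate the formulas for typical parameters, and Section 5 concludes.

## 2. The problem of computing PageRank with inexact solves.

Let $P$ be a row-stochastic $n\times n$ matrix and put $Q=P^T$. Let $v$ be a probability vector, $\tilde v=(1-\alpha)v$, and let $e$ be the vector of all ones. The PageRank vector solves $(I-\alpha Q)x=\tilde v$. Except in Section 3.3, all norms are 1-norms, so $\|Q\|=1$.

Our upper bounds hold for all $P$ and $v$. Our lower bounds for PageRank use only $v=e/n$ and *link graphs*, by which we mean finite unweighted directed graphs without self-links or dangling pages.

Throughout, $0<\beta<\alpha<1$. The inexact outer iteration is

$$(I-\beta Q)x_{k+1}=(\alpha-\beta)Qx_k+\tilde v+\delta_k,\qquad k\ge0, \tag{2.1}$$

where $\delta_k$ is the residual left by the inner solver. Given $\eta>0$, we call the sequence $(x_k)$ *admissible* if

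$$\|\delta_k\|\le\eta\|x_k-x_{k-1}\|,\qquad k\ge1. \tag{2.2}$$

The vectors $x_0$ and $\delta_0$ are unrestricted. We write $e_k=x_k-x$ for the error and $r_k=\tilde v-(I-\alpha Q)x_k$ for the outer residual, and set

$$M=I-\beta Q,\qquad T=(\alpha-\beta)M^{-1}Q,\qquad \rho=\frac{\alpha-\beta}{1-\beta}.$$

The Neumann series gives $\|M^{-1}\|=1/(1-\beta)$ and $\|T\|=\rho$.

Rule (2.2) is condition (3.9) of [9]; a rule of the same kind appears in Elman and Golub [7]. The bound in [9] is $\|e_k\|=O(\xi_+^k)$, where $\xi_+$ is the positive root of

$$\xi(\xi-\rho)=\frac{\eta}{1-\beta}(\xi+1). \tag{2.3}$$

We have $\xi_+<1$ exactly when $\eta<(1-\alpha)/2$.

Later analyses concentrate on one inner solver, the Richardson iteration started at $x_k$. For this solver, Gleich, Gray, Greif and Lau [8] and Bai [1] obtain convergence with no restriction on the tolerance: an outer step with $m$ inner steps contracts the error by the factor $\rho+(1-\rho)\beta^m$. By convexity this factor is at least $\alpha^m$, so it does not establish a gain over $m$ power steps. Variants with additional power steps or splittings are studied in [10, 16]. We know of no earlier improvement on the order $1-\alpha$ for general solvers under (2.2).

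The closest work in method concerns the Krasnosel'skii–Mann iteration. Baillon and Bruck [2] proved that its residual decays like $1/\sqrt k$. Bravo, Cominetti and Pavez-Signé [4] showed that an error made $j$ steps earlier enters the residual with weight $O(1/\sqrt j)$. The same smoothing effect produces our square root, although [4] treats a different iteration, with errors of prescribed size. Section 3.3 adapts the recursive distance bounds and the extremal construction of Bravo and Cominetti [3]. The principle that a summed impulse response can give a necessary as well as sufficient stability condition comes from robust control [5].

## 3. A sharp analysis of the inner/outer method.

The bound behind (2.3) estimates $\|e_k-e_{k-1}\|$ by $\|e_k\|+\|e_{k-1}\|$, which discards the cancellation between consecutive iterates. We keep this cancellation by working with the steps themselves. Define

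$$G_0=M^{-1},\qquad G_j=(T^j-T^{j-1})M^{-1}\quad(j\ge1).$$

From (2.1) we have $x_1-x_0=M^{-1}(r_0+\delta_0)$ and

$$x_{k+1}-x_k=T(x_k-x_{k-1})+M^{-1}(\delta_k-\delta_{k-1}).$$

Hence, by induction,

$$x_{k+1}-x_k=T^kM^{-1}r_0+\sum_{j=0}^kG_j\delta_{k-j}. \tag{3.1}$$

Let $a_{t,j}=\binom tj(\alpha-\beta)^j\beta^{t-j}$ for $0\le j\le t$, and $a_{t,j}=0$ otherwise. Expanding $(I-\beta Q)^{-j-1}$ gives $T^jM^{-1}=\sum_ta_{t,j}Q^t$, and likewise $\sum_ta_{t,j}=\rho^j/(1-\beta)$. Therefore

$$G_j=\sum_{t\ge0}c_{t,j}Q^t,\qquad c_{t,j}=a_{t,j}-a_{t,j-1}.$$

Put $\gamma_j=\sum_t|c_{t,j}|$. These numbers depend only on $\alpha$ and $\beta$.

PROPOSITION 3.1.

(i) *$\sum_j\gamma_j=1/\eta_*$.*

(ii) *$\gamma_0=1/(1-\beta)$, and $(1-\rho)\rho^{j-1}\le(1-\beta)\gamma_j<(1+\rho)\rho^{j-1}$ for $j\ge1$.*

(iii) *For every $P$ we have $\|G_j\|\le\gamma_j$, with strict inequality when $j\beta/(\alpha-\beta)>n$.*

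*Proof.* For $1\le j\le t+1$,

$$\frac{a_{t,j}}{a_{t,j-1}}=\frac{(t-j+1)(\alpha-\beta)}{j\beta}. \tag{3.2}$$

Thus, as a function of $j$, the sequence $a_{t,j}$ rises from zero to its maximum and then falls to zero. It follows that $\sum_j|c_{t,j}|=2\max_ja_{t,j}$, and summing over $t$ proves (i).

For (ii), use $|\sum_tc_{t,j}|\le\gamma_j\le\sum_t(a_{t,j}+a_{t,j-1})$. The second inequality is strict for $j\ge1$, since $a_{j,j}$ and $a_{j,j-1}$ are both positive.

The first claim of (iii) follows from $\|Q^t\|=1$. Now suppose $j\beta/(\alpha-\beta)>n$. By (3.2), $c_{t,j}$ is negative for $j-1\le t\le j-1+n$ and positive for all large $t$. Fix a page $i$ and an infinite walk from $i$ along positive entries of $P$. Some page $l$ is visited at two times $t<t'$ in $[j-1,j-1+n]$. Repeating the loop between these visits shows that $(Q^{t+s(t'-t)})_{li}>0$ for all integers $s\ge0$.

The series for $(G_j)_{li}$ therefore contains terms of both signs. So column $i$ of $G_j$ has norm strictly less than $\sum_t|c_{t,j}|=\gamma_j$. This holds for each of the $n$ columns. □

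### 3.1. The exact convergence factor of the outer iterations.

By Proposition 3.1(ii), the function

$$\Phi(\xi)=\sum_{j\ge0}\gamma_j\xi^{-j-1}$$

decreases continuously and strictly from $\infty$ to $0$ on $(\rho,\infty)$. Let $\xi_*$ be the unique solution of $\eta\Phi(\xi)=1$ in this interval. The same proposition gives

$$\Phi(\xi)<\frac{\xi+1}{(1-\beta)\xi(\xi-\rho)},$$

so comparison with (2.3) shows that $\xi_*<\xi_+$ for every $\eta>0$. Our main result is that $\xi_*$ is the exact worst-case factor.

THEOREM 3.2. *Let $0<\beta<\alpha<1$ and $\eta>0$.*

(a) *For all $P$ and $v$, every admissible sequence satisfies*

$$\|e_k\|\le\big(\|e_0\|+C\|\delta_0\|+\eta C^2\|r_0\|\big)\,\xi_*^k,\qquad C=\frac1{(1-\beta)(\xi_*-\rho)}.$$

*For each $P$, the same statement holds with $\xi_*$ replaced by some $\xi\in(\rho,\xi_*)$ that depends on $P$.*

(b) *For every $\xi\in(\rho,\xi_*)$ there are a link graph and an admissible sequence, with $x_0=v=e/n$ and $e^Tx_k=1$ for all $k$, such that $\limsup_k\xi^{-k}\|e_k\|>0$.*

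(c) *If $\eta\le\eta_*$, then for all $P$ and $v$ every admissible sequence converges linearly to $x$. If $\eta>\eta_*$, then some link graph has an unbounded admissible sequence.*

*Proof.* (a) Let $\xi>\rho$ satisfy

$$\eta\sum_j\|G_j\|\xi^{-j-1}\le1. \tag{3.3}$$

By Proposition 3.1(iii), this inequality is strict at $\xi_*$. By continuity it also holds at some $\xi\in(\rho,\xi_*)$. So it suffices to prove the bound for any $\xi$ satisfying (3.3), with $C=1/((1-\beta)(\xi-\rho))$.

Put $\sigma_k=\xi^{-k}\|\delta_k\|$. By (2.2), (3.1) and (3.3),

$$\sigma_{k+1}\le\frac{\eta\|r_0\|}{1-\beta}\rho^k\xi^{-k-1}+\max_{i\le k}\sigma_i.$$

Summing the geometric series gives $\sigma_k\le\|\delta_0\|+\eta C\|r_0\|$ for all $k$. Since $e_{k+1}=Te_k+M^{-1}\delta_k$,

$$\|e_k\|\le\rho^k\|e_0\|+\frac1{1-\beta}\sum_{i<k}\rho^{k-1-i}\xi^i\sigma_i\le\xi^k\Big(\|e_0\|+C\sup_i\sigma_i\Big),$$

which is the required bound.

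(b) The idea is to place consecutive inner residuals on different components of the graph, so that their effects add in norm. Since $\eta\Phi(\xi)>1$, there is an integer $L\ge1$ with

$$\sum_{j<L}\gamma_j\xi^{-j-1}-\sum_{j\ge L}\gamma_j\xi^{-j-1}>\frac1\eta.$$

Take $L$ pairs of directed cycles of length $\ell\ge2$, all disjoint. Add one further component, consisting of three pages with links $1\to2$, $2\to3$, $3\to2$. For $0\le i<L$, let $u_i$ equal $1/2$ at one page of the first cycle of pair $i$, $-1/2$ at one page of the second cycle, and zero elsewhere.

The vectors $Q^tu_i$, $0\le t<\ell$, have norm one and disjoint supports. Consequently $\|G_ju_i\|$, which does not depend on $i$, is at least $\gamma_j-2\sum_{t\ge\ell}|c_{t,j}|$. We can thus fix $\ell$ so large that

$$\sum_{j<L}\|G_ju_0\|\xi^{-j-1}-\sum_{j\ge L}\gamma_j\xi^{-j-1}\ge\frac1\eta. \tag{3.4}$$

Let $x_0=v=e/n$ and $\delta_k=c\,\xi^ku_{k\bmod L}$, with $c>0$ to be chosen. Since $e^T\delta_k=0$, equation (2.1) preserves $e^Tx_k=1$. The residual $r_0=\alpha(Q-I)v$ vanishes on the cycles and equals $(\alpha/n)(-1,1,0)^T$ on the three extra pages. So the first term of (3.1) is supported on those three pages, and the sum is supported on the cycles.

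Suppose $k\ge L-1$. The terms of (3.1) with $j<L$ lie on different pairs of cycles, and a term with $j\ge L$ has norm at most $c\,\xi^{k-j}\gamma_j$. By (3.4),

$$\eta\|x_{k+1}-x_k\|\ge c\,\xi^{k+1}=\|\delta_{k+1}\|.$$

For the finitely many $k<L-1$, use instead

$$\|x_{k+1}-x_k\|\ge\|T^kM^{-1}r_0\|=(\alpha-\beta)^k\|M^{-k-1}Q^kr_0\|.$$

The right side does not depend on $c$. It is positive because $r_0\ne0$ and, for $k\ge1$, $Q^kr_0=\pm(\alpha/n)(0,-1,1)^T$ on the extra pages. Hence the sequence is admissible for small $c$. Finally, (2.2) gives $\|e_k\|+\|e_{k-1}\|\ge c\,\xi^k/\eta$, which proves (b).

(c) By Proposition 3.1(i), $\Phi(1)=1/\eta_*$. Thus $\xi_*\le1$ if and only if $\eta\le\eta_*$. In that case apply the last statement of (a). Otherwise apply (b) with $1<\xi<\xi_*$. □

### 3.2. Size of the threshold, and the choice of $\beta$.

We now estimate the series (1.1) by relating it to the maximum of a random walk. We use Spitzer's identity [17]: if $S_t$ is a random walk with independent, identically distributed steps and $S_0=0$, then for $0<\alpha<1$ and $s\ge0$,

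$$\sum_{t\ge0}\alpha^t\,\mathbb E\exp\Big(-s\max_{i\le t}S_i\Big)=\exp\Big(\sum_{t\ge1}\frac{\alpha^t}t\,\mathbb E\exp(-sS_t^+)\Big). \tag{3.5}$$

Here $S_t^+=\max(S_t,0)$. The comparison of moments below is in the spirit of Kingman's inequalities for queues [11].

THEOREM 3.3. *Let $0<\beta<\alpha<1$ and $h=\sqrt{\beta(\alpha-\beta)(1-\alpha)/(2\alpha)}$. Then*

$$h\le\eta_*\le\frac{1-\alpha}4+\sqrt{h^2+\frac{(1-\alpha)^2}{16}}\le h+\frac{1-\alpha}2. \tag{3.6}$$

*For each $\alpha$, the unique maximizer of $\eta_*$ is $\beta=\alpha/2$, and there*

$$\eta_*=\frac{1-\alpha+\sqrt{1-\alpha^2}}4. \tag{3.7}$$

*Proof.* Let $p=(\alpha-\beta)/\alpha$, $q=\beta/\alpha$ and $b_{t,j}=\binom tjp^jq^{t-j}=\alpha^{-t}a_{t,j}$. Consider the walk whose steps equal $q$ with probability $p$ and $-p$ with probability $q$. Then $S_t=j-tp$ with probability $b_{t,j}$, and we have $\mathbb ES_t=0$ and $\mathbb ES_t^2=tpq$.

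Taking absolute values in the identity

$$(j-tp)b_{t,j}=tpq\,(b_{t-1,j-1}-b_{t-1,j})$$

and summing over $j$ gives de Moivre's formula [6], $\mathbb E|S_t|=2tpq\max_jb_{t-1,j}$. Since $\mathbb ES_t^+=\mathbb E|S_t|/2$, it follows from (1.1) that

$$\mu:=\sum_{t\ge1}\frac{\alpha^t}t\,\mathbb ES_t^+=\frac{\alpha pq}{2\eta_*}. \tag{3.8}$$

Let $K$ be independent of the walk, with $\Pr(K=t)=(1-\alpha)\alpha^t$ for $t\ge0$. Put $Z=\max_{t\le K}S_t$ and $Z'=\max_{t\le K}(-S_t)$. By (3.5),

$$\log\mathbb E\exp(-sZ)=\sum_{t\ge1}\frac{\alpha^t}t\big(\mathbb E\exp(-sS_t^+)-1\big).$$

We may differentiate twice at $s=0^+$, because $|S_t|\le t$. This gives $\mathbb EZ=\mu$ and $\operatorname{Var}Z=\sum_t\alpha^t\,\mathbb E(S_t^+)^2/t$. The same argument applies to $-S_t$, and so

$$\mathbb EZ=\mathbb EZ'=\mu,\qquad\operatorname{Var}Z+\operatorname{Var}Z'=\frac{\alpha pq}{1-\alpha}. \tag{3.9}$$

Next, let $\nu$ be the first time at which $S_t>0$. If $\nu\le K$, put $\chi=1$ and $H=S_\nu$; otherwise put $\chi=H=0$. Then $0\le H\le q$ and $\pi:=\mathbb E\chi\le\alpha<1$. Since $K$ is memoryless, the strong Markov property shows that $Z$ has the law of $H+\chi\tilde Z$, where $\tilde Z$ is a copy of $Z$ independent of $(H,\chi)$. Taking moments,

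$$(1-\pi)\mu=\mathbb EH,\qquad(1-\pi)\mathbb EZ^2=\mathbb EH^2+2\mu\,\mathbb EH.$$

Thus $\operatorname{Var}Z=\mu^2+\mathbb EH^2/(1-\pi)$. From $0\le H^2\le qH$ we obtain $\mu^2\le\operatorname{Var}Z\le\mu^2+q\mu$. In the same way, $\mu^2\le\operatorname{Var}Z'\le\mu^2+p\mu$. When $p=q=1/2$ both upper bounds are equalities, since then $H\in\{0,1/2\}$.

Adding these inequalities and using (3.9) gives

$$2\mu^2\le\frac{\alpha pq}{1-\alpha}\le2\mu^2+\mu.$$

By (3.8) and $h^2=\alpha pq(1-\alpha)/2$, this is equivalent to

$$h^2\le\eta_*^2\le h^2+\frac{1-\alpha}2\,\eta_*,$$

which yields (3.6). The middle bound in (3.6) increases strictly with $h$, and $h$ is maximal only at $\beta=\alpha/2$. At that point the bound is attained, and it equals (3.7). □

The next result shows that tolerances of this size cost only a constant factor in the rate of convergence.

COROLLARY 3.4. *Fix $\beta\in(0,1)$ and $\theta>0$, and let $\eta=\theta\eta_*$. As $\alpha\to1$,*

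$$\eta_*\sim\sqrt{\frac{\beta(1-\beta)(1-\alpha)}2},\qquad\frac{1-\xi_*}{1-\rho}\to1-\theta^2.$$

*Proof.* The first claim follows from (3.6). For the second, fix $s>0$ and put $\xi=\rho+s(1-\rho)$ and $\alpha'=\beta+(\alpha-\beta)/\xi$. Then $1-\alpha'=s(1-\alpha)/\xi$. Let primes denote quantities formed with $(\alpha',\beta)$. We have $a'_{t,j}=a_{t,j}\xi^{-j}$, so

$$|c_{t,j}|\xi^{-j}=|a'_{t,j}-\xi^{-1}a'_{t,j-1}|.$$

Summing over $t$ and $j$ and using Proposition 3.1(i),

$$\Big|\xi\Phi(\xi)-\frac1{\eta_*'}\Big|\le\frac{|1-\xi^{-1}|}{1-\alpha'}=\frac{|1-s|}{s(1-\beta)}.$$

As $\alpha\to1$ we have $\xi\to1$, $\eta_*\to0$ and $\eta_*'/\eta_*\to\sqrt s$. Hence $\eta\Phi(\xi)\to\theta/\sqrt s$. Since $\Phi$ is decreasing, eventually $\xi_*<\xi$ if $s>\theta^2$, and $\xi_*>\xi$ if $s<\theta^2$. Thus $(\xi_*-\rho)/(1-\rho)\to\theta^2$. □

For example, in this limit the choice $\eta=\eta_*/2$ retains three quarters of the rate $1-\rho$ of the exact iteration.

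### 3.3. Extension to nonlinear maps.

The square root does not depend on linearity. Let $X$ be a Banach space and $\tilde v\in X$. Let $F:X\to X$ be nonexpansive, that is, $\|F(y)-F(z)\|\le\|y-z\|$. The equation $x=\alpha F(x)+\tilde v$ has a unique solution; discounted Bellman equations in the maximum norm are an example. The analogue of (2.1) is

$$x_{k+1}=\beta F(x_{k+1})+(\alpha-\beta)F(x_k)+\tilde v+\delta_k. \tag{3.10}$$

We use McShane's theorem [14]: a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.

THEOREM 3.5. *Let $0<\beta<\alpha<1$, $\kappa=\min(\beta,\alpha-\beta)$, and*

$$\hat\eta=\frac{1-\alpha+\sqrt{(1-\alpha)^2+4\kappa(1-\alpha)}}4.$$

*If $\eta<\hat\eta$, then for all such $X$, $F$ and $\tilde v$, every sequence satisfying (3.10) and (2.2) converges linearly to $x$. If $\eta\ge\hat\eta$, then there is a nonexpansive map on $\ell^\infty$ for which some such sequence does not converge.*

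*Proof.* Let $\varphi\in(0,1)$ solve $\kappa(1-\varphi)^2=(1-\alpha)\varphi$, and put $D(g)=2(1-\varphi^g)/(1-\alpha)$. This function is bounded, increasing and concave. Direct substitution gives $D(0)=0$, $D(1)=1/\hat\eta$, and

$$D(g)=\kappa D(g+1)+\kappa D(g-1)+(\alpha-2\kappa)D(g)+2,\qquad g\ge1. \tag{3.11}$$

Write $y_k=F(x_k)$. Subtracting two instances of (3.10) and regrouping, we obtain

$$\begin{aligned}x_m-x_l={}&\kappa(y_m-y_{l-1})+\kappa(y_{m-1}-y_l)+(\beta-\kappa)(y_m-y_l)\\&+(\alpha-\beta-\kappa)(y_{m-1}-y_{l-1})+\delta_{m-1}-\delta_{l-1}.\end{aligned} \tag{3.12}$$

*Convergence.* Let $\eta<\hat\eta$. For $\xi\in(\alpha,1)$, let $D'$ be the function $D$ formed with $\alpha'=\alpha/\xi$ and $\kappa'=\kappa/\xi$. Choose $\xi$ so close to 1 that $\theta:=\eta D'(1)/\xi^2<1$.

Set $x_k=x$ for $k<0$, and define $\delta_k$ for $k<0$ by (3.10). Then $\delta_k=0$ for $k\le-2$. Fix $K\ge1$ and let

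$$E=\max_{k<K}\xi^{-k}\|\delta_k\|,\qquad U(g)=\sup_{l\le K-g}\xi^{-l}\|x_{l+g}-x_l\|\quad(g\ge0).$$

The function $U$ is bounded, because only finitely many distinct vectors occur and $\xi^{-l}\le\xi^{-K}$. By (3.12) and nonexpansiveness, for $g\ge1$,

$$U(g)\le\kappa'U(g+1)+\kappa'U(g-1)+(\alpha'-2\kappa')U(g)+2E/\xi.$$

By (3.11), the bounded function $V=U-(E/\xi)D'$ satisfies $V(0)=0$ and $V(g)\le\alpha'\sup V$ for $g\ge1$. Since $\alpha'<1$, we conclude that $V\le0$. For $1\le k<K$, rule (2.2) now gives

$$\xi^{-k}\|\delta_k\|\le\eta U(1)/\xi\le\theta E.$$

Hence $E\le\max(\|\delta_{-1}\|,\|\delta_0\|)$ for every $K$, and so $\|\delta_k\|=O(\xi^k)$. Linear convergence follows, since (3.10) implies $\|e_{k+1}\|\le\rho\|e_k\|+\|\delta_k\|/(1-\beta)$.

*Failure of convergence.* Let $\eta\ge\hat\eta$. Equip the integers with the metric $D(|k-k'|)$. For each pair $m>l\ge0$, with $g=m-l$, define a function $Y=Y_{ml}$ on $\{l-1,l,m-1,m\}$ as follows. Put $Y(l)=0$ and $Y(m-1)=D(g-1)$. If $\beta\ge\alpha-\beta$, put

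$$Y(m)-Y(m-1)=D(g)-D(g-1),\qquad Y(l)-Y(l-1)=D(g+1)-D(g).$$

If $\beta<\alpha-\beta$, interchange these two increments. In both cases $Y$ is 1-Lipschitz, by concavity of $D$. Extend it to all integers by McShane's theorem. The extension satisfies $|Y|\le2/(1-\alpha)$.

Let $X$ be the space $\ell^\infty$ indexed by these pairs, and let $y_k=(Y_{ml}(k))_{m,l}$. Then $\|y_k-y_{k'}\|\le D(|k-k'|)$. Let the $(m,l)$ coordinate of $\delta_k$ be $1$ if $k=m-1$, $-1$ if $k=l-1$, and $0$ otherwise. Define

$$x_k=\beta y_k+(\alpha-\beta)y_{k-1}+\delta_{k-1},\qquad k\ge0.$$

These vectors satisfy (3.12). By construction, the $(m,l)$ coordinate of $x_m-x_l$ equals the right side of (3.11). Therefore

$$\|x_m-x_l\|\ge D(m-l)\ge\|y_m-y_l\|.$$

So $x_k\mapsto y_k$ is well defined and nonexpansive. Extending each coordinate by McShane's theorem gives a nonexpansive map $F:X\to X$, and (3.10) holds with $\tilde v=0$. Moreover $\|\delta_k\|\le1\le\eta D(1)\le\eta\|x_k-x_{k-1}\|$, so (2.2) holds. Every step has length at least $D(1)$, and thus the sequence does not converge. □

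Taking $F=Q$ shows that $\hat\eta\le\eta_*$. At $\beta=\alpha/2$ the two thresholds coincide, by (3.7). For that choice, the linear and nonlinear conditions differ only at the endpoint $\eta=\eta_*$.

### 3.4. Computational cost with Richardson inner iterations.

We turn to the implementation in [9]. It uses an *absolute* inner tolerance, which we denote by $\zeta$ to distinguish it from the relative tolerance in (2.2). Starting from $x_0=v$, outer step $k$ computes

$$y_0=x_k,\qquad y_{i+1}=\beta Qy_i+(\alpha-\beta)Qx_k+\tilde v.$$

It accepts $x_{k+1}=y_{m_k}$, where $m_k$ is the first $m\ge1$ with $\|y_{m+1}-y_m\|<\zeta$. The computation ends when $\|r_k\|<\tau$.

Apart from the initial product $Qv$, the number of matrix-vector products is $I_s=\sum m_k$. Let $I_p$ be the corresponding count for the power method $x_{k+1}=\alpha Qx_k+\tilde v$, with the same starting vector and outer stopping test. Let $W_s$ and $W_p$ be the suprema of $I_s$ and $I_p$ over all $n$, $P$ and $v$.

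THEOREM 3.6. *Let $0<\beta<\alpha<1$ and $0<\beta\tau<\zeta\le2\alpha\beta$. Put*

$$\Lambda_s=\frac{\log(\zeta/(\beta\tau))}{\log(1/\alpha)},\qquad\Lambda_p=\frac{\log(2\alpha/\tau)}{\log(1/\alpha)},\qquad\Omega=\frac2{\beta(\alpha-\beta)\zeta^2\log(1/\beta)}.$$

*Then*

$$\Lambda_s\le W_s\le\Lambda_s+1+\Omega,\qquad\Lambda_p\le W_p\le\Lambda_p+1.$$

*In addition, $I_s\le I_p+\Omega$ on every individual problem.*

*Proof.* We have $y_{i+1}-y_i=(\beta Q)^ir_k$. Hence $r_{k+1}=f_{m_k}(Q)r_k$, where

$$f_m(z)=1-(1-\alpha z)\sum_{i=0}^{m-1}(\beta z)^i=(\alpha-\beta)\sum_{i=1}^{m-1}\beta^{i-1}z^i+\alpha\beta^{m-1}z^m.$$

The coefficients of $f_m$ are nonnegative, and $f_m(1)\le1$. If $m_k=1$, then step $k$ is a power step and $\beta\|Qr_{k+1}\|\le\beta\|Qr_k\|<\zeta$. All later steps are then power steps too. Let the iteration run indefinitely, and let $K$ be the number of initial steps with $m_k\ge2$.

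We bound the cost of these steps by a standard smoothing argument for sums of integer random variables; see [13] for estimates of this type. Put $\omega=2\beta(\alpha-\beta)$. For $m\ge2$, the coefficients of $z$ and $z^2$ in $f_m$ are at least $\omega/2$. So $f_m$ is the sum of $\omega z(1+z)/2$ and a polynomial with nonnegative coefficients of total at most $1-\omega$. Also, the absolute values of the coefficients of $(1-z)((1+z)/2)^j$ sum to

$$2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.$$

For $k<K$, expand the product in $r_k=\alpha(Q-I)\prod_{i<k}f_{m_i}(Q)\,v$ according to this splitting. With $J$ a binomial random variable with parameters $k$ and $\omega$, we get

$$\|r_k\|\le\mathbb E\frac2{\sqrt{J+1}}\le2\Big(\mathbb E\frac1{J+1}\Big)^{1/2}\le\frac2{\sqrt{\omega(k+1)}}.$$

The last step uses $\mathbb E(J+1)^{-1}=(1-(1-\omega)^{k+1})/(\omega(k+1))$.

Since $m_k\ge2$ is minimal, $\zeta\le\beta^{m_k-1}\|r_k\|$. With $B=4/(\omega\zeta^2)$, it follows that $K\le B$ and

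$$m_k\le2(m_k-1)\le\frac{\log(B/(k+1))}{\log(1/\beta)}.$$

Consequently

$$\sum_{k<K}m_k\le\frac1{\log(1/\beta)}\int_0^B\log(B/s)\,ds=\Omega.$$

For $i\ge1$ we have $\|r_{K+i}\|\le\alpha^i\|Qr_K\|<\alpha^i\zeta/\beta$. So at most $\lceil\Lambda_s\rceil$ further products are needed, which proves the upper bound on $W_s$. The matrices $f_m(Q)$ commute with $Q$ and have norm at most 1, so we also have $\|r_{K+i}\|\le\|(\alpha Q)^ir_0\|$ for $i\ge0$. The right side is the residual of the power method after $i$ steps, and hence $I_s\le I_p+\Omega$. That residual is at most $2\alpha^{i+1}$, which gives $W_p\le\Lambda_p+1$.

For the lower bounds, take a directed cycle with $n-s\ge2$ pages, and $s$ further pages that all link to one page of the cycle. With $v=e/n$ we have $\|Q^kr_0\|=R$ for all $k$, where $R=2\alpha s/n$. These values of $R$ are dense in $(0,2\alpha)$. The power method needs more than $\log(R/\tau)/\log(1/\alpha)$ steps, and the inner/outer iteration coincides with it when $R<\zeta/\beta$. Letting $R$ increase to $2\alpha$ and to $\zeta/\beta$, respectively, completes the proof. □

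For fixed $\beta\in(0,1)$, $\zeta$ and $\tau$ with $0<\beta\tau<\zeta<2\beta$, the term $\Omega$ stays bounded as $\alpha\to1$. The relative gain in worst-case cost therefore has a positive limit:

$$\lim_{\alpha\to1}\frac{W_p-W_s}{W_p}=\frac{\log(2\beta/\zeta)}{\log(2/\tau)}. \tag{3.13}$$

This statement concerns the residual, which is the quantity both methods test. It does not assert a smaller worst-case error, nor optimality among all methods. For anchored iterations designed to make the residual small, see [12].

## 4. Numerical illustrations.

The values in this section are evaluations of the formulas above; we report no new experiments. Table 4.1 compares the sufficient bound of [9] with the exact threshold for $\beta=0.5$.

| $\alpha$ | $(1-\alpha)/2$ | interval containing $\eta_*$ | ratio, at least |
|---|---|---|---|
| 0.85 | 0.075 | [0.1580, 0.1673] | 2.1 |
| 0.99 | 0.005 | [0.03758, 0.03777] | 7.5 |
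| 0.999 | 0.0005 | [0.01142, 0.01143] | 22.8 |
| 0.9999 | 0.00005 | [0.003560, 0.003561] | 71.2 |

TABLE 4.1. *Relative inner tolerances for $\beta=0.5$. The lower endpoint is $\hat\eta$ and the upper endpoint is the middle bound in (3.6), both rounded outward.*

The experiments in [9] use $\beta=0.5$ and $\zeta=10^{-2}$. For $\tau=10^{-3},10^{-5},10^{-7}$, the limit (3.13) is then 60.6%, 37.7% and 27.4%. The savings measured at $\alpha=0.99$ on the largest matrix in [9, Table 4.3] are 58.2%, 38.2% and 28.3%, and those for the other matrices lie on both sides of these values. This agreement is only an observation. Theorem 3.6 compares worst cases, and for these parameters $\Omega$ is too large to certify a gain at $\alpha=0.99$.

## 5. Conclusions.

For $0<\beta<\alpha<1$ and the relative stopping rule (2.2), we have determined the worst-case convergence factor of the inner/outer iteration and the exact range of safe inner tolerances. For fixed $\beta$ the threshold has order $\sqrt{1-\alpha}$ rather than $1-\alpha$, and for each $\alpha$ it is largest at $\beta=\alpha/2$. The same order holds for nonexpansive maps on Banach spaces. With Richardson inner iterations and fixed parameters satisfying $\beta\tau<\zeta<2\beta$, the method has a smaller worst-case cost than the power method once $\alpha$ is close enough to 1.

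The divergent sequences in Theorem 3.2 use specially chosen graphs and inner residuals, so a particular graph or solver may tolerate more. Future work may include finding the threshold for restricted classes such as undirected graphs, and allowing $\beta$ to vary between outer steps.
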